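\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\demo}{\noindent\textit{Proof. }}
\newcommand{\fin}{\hfill $\blacksquare$\par\vskip 0.2cm}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Hess}{Hess}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Sharp Threshold for Unique Continuation across\\ the Singular Locus of Almost-Riemannian Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be the sub-Laplacian of an almost-Riemannian structure for a smooth volume. Where the determinant of the frame has a simple zero and the distribution is transverse to the singular locus, the nilpotent approximation has an invariant $a\geq 0$. Unique continuation across the singular locus holds for all equations $Pu=Vu$ with smooth $V$ if $a<2\sqrt2$, and fails for some of them if $a>2\sqrt2$. At a nondegenerate tangential point it holds for all $V$ if and only if the dimension is even. For generic structures on compact manifolds of dimension at most four we find all the possible supports of solutions. The same description holds in higher dimensions, provided the components of the singular locus on which $a\geq2\sqrt2$ consist of points of corank one.
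\end{abstract}

\section{Introduction}

Let $M$ be a connected manifold of dimension $n\geq2$, without boundary. An Almost-Riemannian Structure (ARS) on $M$ is a smooth morphism from a Euclidean vector bundle of rank $n$ to $TM$. Locally it is given by an orthonormal frame $X_1,\dots,X_n$, which spans a distribution $\Delta$. We write $\Z_r$ for the set where $\Delta$ has corank $r\geq1$, and $\Z=\bigcup_r\Z_r$ for the singular locus. Two assumptions are made throughout:
\begin{enumerate}
\item the vector fields $X_1,\dots,X_n$ are bracket generating;
\item the set $\Z$ has no interior point.
\end{enumerate}
The frame defines a Riemannian metric $g$ on $M\setminus\Z$, with gradient $\nabla u=\sum (X_iu)X_i$. We fix a smooth positive volume $\mu$ on $M$ and study the equation
\begin{equation}\label{eq}
Pu=Vu,\qquad P=\operatorname{div}_\mu\nabla=\sum_{i=1}^n X_i^2+(\operatorname{div}_\mu X_i)X_i ,
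\end{equation}
where $u$ and $V$ are real and $V$ is smooth. Its solutions are smooth \cite{Hor67}. On $M\setminus\Z$ the equation is elliptic, so a solution that vanishes on a nonempty open subset of a component of $M\setminus\Z$ vanishes on that component \cite{Aro57}. But $\Z$ usually disconnects $M$. The question is whether a solution is determined on one side of $\Z$ by its values on the other side.

Jouan and Manr\'{\i}quez \cite{JM22} describe the generic singular points in every dimension. They attach to each of them a nilpotent approximation or, at the tangential points, a solvable one. We show that at the generic points of corank one these approximations answer the question.

\subsection{The twist}\label{twist}

Let $\Z_*\subset\Z_1$ be the set of singular points where the differential of $\det(X_1,\dots,X_n)$ is not zero. Near $p\in\Z_*$ the singular locus is a hypersurface $\{s=0\}$, with $ds\neq0$. The sign of $s$ is arbitrary, so that $\{s>0\}$ can be either side. We say that \emph{unique continuation holds at $p$} if, for every $V$, every solution of (\ref{eq}) near $p$ that vanishes on one side of $\Z$ vanishes in a neighborhood of $p$.

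After a smooth rotation of the frame, $X_n$ vanishes on $\Z$. Then $X_n=sY$, and $X_1,\dots,X_{n-1},Y$ is a basis of $TM$. For $i,j<n$ we define $w_i$ and $J_{ij}$ by
$$
w_i=X_is,\qquad [X_i,X_j]=J_{ij}Y \mod X_1,\dots,X_{n-1}.
$$
There are two kinds of points in $\Z_*$.
\begin{enumerate}
\item The point $p$ is \emph{transverse} if $w(p)\neq0$. Its \emph{twist} $a$ and its \emph{exponent} $\theta$ are
$$
a=\frac{|Jw|}{|w|^2},\qquad \theta=\frac{\sqrt{1+a^2}-3}{2}.
$$
Thus $\theta$ has the sign of $a-2\sqrt2$. If $n=2$ then $a=0$.
\item The point $p$ is \emph{tangential} if $w(p)=0$, that is if $\Delta_p=T_p\Z$. It is \emph{nondegenerate} if the matrix $N=(X_iX_js(p))_{i,j<n}$ is invertible and $J(p)$ has the largest rank possible for a skew-symmetric matrix of size $n-1$.
\end{enumerate}

These notions are intrinsic. Indeed, in any orthonormal frame, let $k\in\R^n$ be a unit vector with $\sum k_iX_i(p)=0$, let $\lambda\neq0$ be a covector that annihilates $\Delta_p$, and let $K=(\lambda([X_i,X_j]))_{i,j\leq n}$. A change of frame conjugates $K$ by an orthogonal matrix. In the frame above, with $\lambda(Y)=1$,
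\begin{equation}\label{K}
K=\begin{pmatrix}J&w\\-w^T&0\end{pmatrix},\qquad\mbox{and}\qquad 1+a^2=\frac{|K^2k|^2}{|Kk|^4}\quad\mbox{if } w\neq0.
\end{equation}
The matrix $N$ represents the differential at $p$ of the restriction of $w$ to $\Z$.

Formula (\ref{K}) only involves brackets modulo $\Delta_p$, so the twist is an invariant of the nilpotent approximation $\widehat X_1,\dots,\widehat X_n$. At a nondegenerate tangential point with $n\geq3$ we have $\widehat X_n=0$. The solvable approximation replaces this field by $\widetilde X_n=\widehat s\,\widehat Y$, where $\widehat s$ and $\widehat Y$ are the leading homogeneous parts of $s$ and $Y$. Since $N_{ij}=\widehat X_i\widehat X_j\widehat s$, nondegeneracy can be read on the solvable approximation.

\subsection{Statements}

The first two theorems are local and need no further assumption.

\begin{theorem}\label{Th1}
Let $p\in\Z_*$ be a transverse point. Unique continuation holds at $p$ if $a(p)<2\sqrt2$ and fails at $p$ if $a(p)>2\sqrt2$. More precisely:
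\begin{enumerate}
\item Let $u$ be a smooth solution of (\ref{eq}) in $\{s>0\}$ near $p$, with $V$ bounded. Then $u$ vanishes near $p$ in each of the following cases:
\begin{itemize}
\item $a(p)<2\sqrt2$ and $|u|+|\nabla u|=O(s^m)$ for every $m$;
\item $a(p)\geq2\sqrt2$ and $|u|+|\nabla u|=O(\exp(-s^{-\eps}))$ for some $\eps>\theta(p)$.
\end{itemize}
\item Let $a(p)>2\sqrt2$ and $0<\eps<\theta(p)$. There exist smooth real functions $u$ and $V$ near $p$, both zero on $\{s\leq0\}$, such that $Pu=Vu$, the support of $u$ is $\{s\geq0\}$, and $|u|+|\nabla u|=O(\exp(-s^{-\eps}))$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{Th2}
Unique continuation holds at a nondegenerate tangential point if and only if $n$ is even.
\end{theorem}

We call an ARS \emph{generic} if it satisfies the following conditions, which hold on a residual set (Section \ref{gen}).
\begin{enumerate}
\item[(G1)] The matrix $(X_1,\dots,X_n)$ is transversal to the manifolds of matrices of given rank. In particular $\Z_r$ has codimension $r^2$ and $\Z_*=\Z_1$.
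\item[(G2)] If $n\geq3$, then $\Delta+[\Delta,\Delta]=TM$.
\item[(G3)] The tangential points are nondegenerate, hence isolated.
\item[(G4)] The number $8$ is a regular value of $a^2$ on the set of transverse points.
\end{enumerate}
A connected component of $\Z$ is \emph{opaque} if $a\geq2\sqrt2$ at all its transverse points. The union of the opaque components is denoted by $\Op$.

\begin{theorem}\label{Th3}
Consider a generic ARS.
\begin{enumerate}
\item Unique continuation holds at a transverse point $p$ if and only if $a(p)\leq2\sqrt2$.
\item The support of any solution of (\ref{eq}) on $M$ is the closure of a union of connected components of $M\setminus\Op$.
\item Assume that $M$ is compact and that $\Op\subset\Z_1$. Then the closure of any union of connected components of $M\setminus\Op$ is the support of a solution of (\ref{eq}), for some smooth real $V$.
\item The inclusion $\Op\subset\Z_1$ always holds if $n\leq4$.
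\end{enumerate}
\end{theorem}

\begin{corollary}\label{Cor}
Consider a generic ARS on a compact manifold, with $n\leq4$ or more generally with $\Op\subset\Z_1$. The following are equivalent.
\begin{enumerate}
\item[(i)] The set $M\setminus\Op$ is connected.
\item[(ii)] For every $V$, a solution of (\ref{eq}) on $M$ that vanishes on a nonempty open set is zero.
\item[(iii)] For every smooth volume, no eigenfunction of the sub-Laplacian vanishes on a nonempty open set.
\item[(iv)] For every smooth volume, the heat equation is approximately controllable in $L^2$, in any positive time, from any nonempty open set.
\end{enumerate}
\end{corollary}

\noindent\textbf{Remarks}.
\begin{enumerate}
\item \textit{Unique continuation holds for bracket generating sums of squares when all the data are analytic \cite{Bon69}. Bahouri \cite{Bah86}, using the methods of Alinhac \cite{Ali83}, showed that smooth potentials can destroy it for a class of distributions of constant corank one. These operators are nowhere elliptic, whereas ours are elliptic on a dense open set.}

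\item \textit{Positive results for smooth data are due to Watanabe \cite{Wat82} in dimension two, and to Garofalo and his coauthors for the Baouendi--Grushin operators and some of their perturbations \cite{Gar93,BGM19,BG26}. The model $\pa_x^2+x^2\pa_z^2$ has twist zero. Unique continuation is also what the proof of Courant's nodal theorem requires, see \cite{EL23,FH26}.}

\item \textit{Nirenberg \cite{Nir85} and Colombini, Del Santo and Zuily \cite{CDZ93} studied the Cauchy problem for degenerate elliptic operators under one-sided bounds on the normal derivative of the symbol, and the second paper also contains counterexamples. The inequality $a<2\sqrt2$ is a bound of this kind (Example 1), and the first item of Theorem \ref{Th1} is close to their work. The main points here are that the bound is sharp for each given structure, and that the tangential points and the global problem can be treated.}

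\item \textit{The volume $\mu$ is smooth. For the Riemannian volume, which blows up along $\Z$, the known phenomenon is instead confinement, see \cite{BL13,BCGM15}.}
\end{enumerate}

\section{The nilpotent case}

This section proves Theorem \ref{Th1}. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Hessians}

We use the frame of Section \ref{twist}. The formulas given there define $K$ also outside $\Z$, and likewise $a$ and $\theta$ where $w\neq0$. The Hessian is that of $g$.

\begin{lemma}\label{Hessian}
Near a point of $\Z_*$, for any function $F$ and any unit vector $\xi=\sum\xi_iX_i$,
\begin{equation}\label{hessF}
\Hess F(\xi,\xi)=\sum_{i,j}\xi_i\xi_jX_iX_jF-\frac{\xi_n}{s}\sum_{i,j}K_{ij}(X_iF)\xi_j+O(|\nabla F|).
\end{equation}
Near a transverse point,
\begin{equation}\label{hesss}
\Hess s=\frac{|w|^2}{s}B+O(1),
\end{equation}
where the quadratic form $B$ has $(w,0)$ in its kernel and has largest eigenvalue $1+\theta$.
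\end{lemma}
\demo
Up to a combination of $X_1,\dots,X_n$ with smooth coefficients, $[X_i,X_j]$ is equal to $s^{-1}K_{ij}X_n$. If $\xi$ is extended with constant coefficients, Koszul's formula gives $\langle\nabla_\xi\xi,X_i\rangle=\langle[X_i,\xi],\xi\rangle$. This proves (\ref{hessF}). Since $X_ns=O(s)$, we get (\ref{hesss}) with
$$
B(\xi)=-\xi_n\Big(\xi_n+\sum_{j<n}\alpha_j\xi_j\Big),\qquad \alpha=\frac{J^Tw}{|w|^2}.
$$
The vector $\alpha$ is orthogonal to $w$ and has norm $a$. The largest eigenvalue of $B$ is therefore $(\sqrt{1+a^2}-1)/2$.
\fin

\subsection{Uniqueness}

We prove the first item of Theorem \ref{Th1} by a Carleman estimate in a conformal metric that sends $\Z$ to infinity. This is in the spirit of Mazzeo's work on asymptotically hyperbolic manifolds \cite{Maz91}.

Write $\theta=\theta(p)$. If $\theta<0$ we set $\eps=0$. Otherwise we take for $\eps$ a number strictly between $\theta$ and the exponent in the assumption. After dividing $s$ by $|w|$ we have $|w|=1$ on $\Z$.

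\vskip 0.2cm
\noindent\textbf{The weight.} Let $h=s^{-2}g$ on $\{s>0\}$. The frame $W_i=sX_i$ is orthonormal for $h$, and its structure functions are smooth up to $\Z$. Hence $s^2P$ differs from the Laplace--Beltrami operator $L$ of $h$ by a bounded combination of the $W_i$, and
\begin{equation}\label{ineq}
|Lu|\leq C(|u|+|du|_h).
\end{equation}
Let $\omega=-\log s$. The functions $W_i\omega=-X_is$ are smooth up to $\Z$, and $|d\omega|_h^2=1+O(s)$. The formula for a conformal change of metric and (\ref{hesss}) give, as we approach $p$,
$$
\Hess_h\omega=-s^{-1}\Hess s-d\omega^2+|d\omega|_h^2\,h\geq-\theta(h-d\omega^2)-o(1)h .
$$
In local coordinates let $\chi(q)=r^2-|q-p|^2$, and set
$$
D=\{0<s<e^{-T}\chi\},\qquad t=\omega+\log\chi,
$$
so that $t>T$ on $D$. We have
$$
W_i\log\chi=\frac s\chi X_i\chi,\qquad W_i\Big(\frac s\chi\Big)=\frac s\chi\Big(X_is-\frac s\chi X_i\chi\Big).
$$
The derivatives of $\log\chi$ of orders $1$, $2$, $3$ along the $W_i$ are thus $O(e^{-T})$ on $D$.

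Until the end of the proof, norms, gradients, Hessians and integrals refer to $h$. Given $\delta>0$, we can take $r$ small and then $T>0$ large so that on $D$
\begin{equation}\label{t}
\big||\nabla t|^2-1\big|\leq\delta,\qquad \Hess t\geq-\theta(h-dt^2)-\delta h ,
\end{equation}
and the covariant derivatives of $t$ of orders $1$, $2$, $3$ are bounded.

\vskip 0.2cm
\noindent\textbf{The estimate.} Let $m=e^{\eps t}\geq1$, let $\psi=\psi(t)$ be a primitive of $m$, and let $\beta=(\eps+\theta)m$. For $v\in C_c^\infty(D)$ and $\tau>0$ we have $e^{\tau\psi}L(e^{-\tau\psi}v)=Sv-\tau Av+\tau\beta v$, where
$$
Sv=Lv+\tau^2|\nabla\psi|^2v,\qquad Av=2\langle\nabla\psi,\nabla v\rangle+(L\psi+\beta)v.
$$
Integrations by parts give
\begin{align*}
-\int Sv\,Av={}&\int \big(2\Hess\psi(\nabla v,\nabla v)+\beta|\nabla v|^2\big)+\int v\langle\nabla v,\nabla(L\psi+\beta)\rangle\\
&+\tau^2\int\big(2\Hess\psi(\nabla\psi,\nabla\psi)-\beta|\nabla\psi|^2\big)v^2 .
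\end{align*}
Now $\Hess\psi=m(\Hess t+\eps\,dt^2)$. Put $E=\int (m|\nabla v|^2+\tau^2m^3v^2)$. By (\ref{t}),
$$
-\int Sv\,Av\geq(\eps-\theta-C_0\delta)E-C\int m\langle\nabla t,\nabla v\rangle^2-C\int m|v||\nabla v| ,
$$
where $C_0$ depends only on $\eps$ and $\theta$. We fix $\delta$ with $C_0\delta<\eps-\theta$. The definition of $A$ gives $m\langle\nabla t,\nabla v\rangle^2\leq C((Av)^2+mv^2)$. For large $\tau$ it follows that $-\int Sv\,Av\geq cE-C\|Av\|^2$, and so
$$
\|Sv-\tau Av\|^2\geq\tau^2\|Av\|^2-2\tau\int Sv\,Av\geq c\tau E .
$$
Since $\|\tau\beta v\|^2\leq CE$, we obtain for large $\tau$ and all $f\in C_c^\infty(D)$
\begin{equation}\label{carleman}
\tau\int e^{2\tau\psi}(f^2+|\nabla f|^2)\leq C\int e^{2\tau\psi}(Lf)^2 .
\end{equation}

\noindent\textbf{Conclusion.} Let $\eta$ be a smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. We apply (\ref{carleman}) to $f=\eta(t-T)\eta(s/s_0)u$. The two cutoffs have first and second derivatives bounded independently of $s_0$. For large $\tau$ the terms coming from (\ref{ineq}) are absorbed by the left-hand side.

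The density of the volume of $h$ is $O(s^{-n-1})$. The function $e^{\tau\psi}$ is $O(s^{-\tau})$ if $\eps=0$, and is at most $\exp(C\tau s^{-\eps})$ otherwise. By the decay assumption, $e^{2\tau\psi}(u^2+|\nabla u|^2)$ is integrable on $D$. We can therefore let $s_0\to0$, which gives
$$
e^{2\tau\psi(T+3)}\int_{\{t>T+3\}}u^2\leq Ce^{2\tau\psi(T+2)}\int_D(u^2+|\nabla u|^2).
$$
Letting $\tau\to\infty$ we find that $u=0$ on $\{0<s<e^{-T-3}\chi\}$. This set contains all the points of $\{s>0\}$ close to $p$.
\fin

\begin{lemma}\label{limit}
Unique continuation holds at every point $p\in\Z_*$ in the closure of the set of transverse points where $a<2\sqrt2$.
\end{lemma}
\demo
Take a small neighborhood of $p$ which $\Z$ cuts into two connected sides. A smooth solution that vanishes on one side is flat on $\Z$. By what precedes it vanishes near a transverse point where $a<2\sqrt2$. By elliptic unique continuation it vanishes on the other side.
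\fin

\subsection{Solutions with prescribed decay}

The following construction will also be used at tangential points and along whole components of $\Z$. Let $\Gamma$ be a compact subset of $\Z_*$, and let $s$ be a defining function of $\Z$ near $\Gamma$. We cover $\Gamma$ by finitely many coordinate charts, each with a frame as in Section \ref{twist}. All estimates are uniform on the part of $\{s>0\}$ close to $\Gamma$.

For $q$ in this set we define, in one of the charts,
$$
\kappa_q(y)=q+s(q)\sum_{i=1}^n y_iX_i(q),\qquad y\in\R^n,\quad |y|\leq c .
$$
The image of $\kappa_q$ is the \emph{box} at $q$. If $c$ is small, $s$ is comparable to $s(q)$ on the box. The inverse of the matrix $(X_1(q),\dots,X_n(q))$ is $O(s(q)^{-1})$. Hence the pullback of $s(q)X_i$, which is $\pa_{y_i}$ at $y=0$, has derivatives of order $j\geq1$ of size $O(s(q)^{j-1})$. For small $c$, the metrics $g_q=s(q)^{-2}\kappa_q^*g$ and the operators $P_q=s(q)^2\kappa_q^*P$ thus form bounded families in $C^\infty$, and $g_q$ is Euclidean at $y=0$.

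A locally Lipschitz function $\Psi$ on $\{s>0\}$ is an \emph{admissible weight} near $\Gamma$ if $\Psi\leq-cs^{-c}$, $|d\Psi|\leq Cs^{-C}$, and for every $q$ there is a smooth function $\psi_q$ on the box at $q$ with the following properties.
\begin{enumerate}
\item[(A1)] $\psi_q\leq\Psi$, with equality at $q$.
\item[(A2)] The number $\tau_q=s(q)|\nabla\psi_q(q)|$ lies between $cs(q)^{-c}$ and $Cs(q)^{-C}$. The derivatives of $\psi_q\circ\kappa_q$ of orders $1$, $2$, $3$ are bounded by $C\tau_q$.
\item[(A3)] There is a $2$-plane of $T_qM$ containing $\nabla\psi_q(q)$ on which the trace of $\Hess\psi_q$ is at least $c\,\tau_q/s(q)^2$.
\end{enumerate}

Let $R$ be a positive function. A smooth function is \emph{$R$-moderate} if each of its derivatives of order $\geq0$ in the fixed charts is $O(s^{-m}R)$ for some $m$. It is \emph{$R$-negligible} if each of them is $O(s^{m}R)$ for every $m$. When $\Psi$ is admissible, the $e^\Psi$-moderate functions extend smoothly by zero to $\{s\leq0\}$, and so do the $1$-negligible ones.

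\begin{proposition}\label{construction}
Let $\Psi$ be an admissible weight near $\Gamma$. In a neighborhood of $\Gamma$ there exist smooth real functions $u$ and $V$, both zero on $\{s\leq0\}$, such that $Pu=Vu$. On $\{s>0\}$ the function $u$ is $e^\Psi$-moderate and has $0$ as a regular value. In particular its support is $\{s\geq0\}$.
\end{proposition}

The local approximate solutions below are those of H\"ormander's nonsolvability theorem \cite[Chapter VI]{Hor63}. The idea of adding up localized functions so as to get a quantitatively transverse zero set comes from Donaldson \cite{Don96}. Here polynomial losses are harmless, so a random choice is enough.

\vskip 0.2cm
\demo
\textbf{Step 1. Local approximate solutions.} Fix $q$, and put $\tau=\tau_q$ and $\varphi=(\psi_q\circ\kappa_q-\Psi(q))/\tau$. After a rotation of the variables $y$ we have $d\varphi(0)=dy_1$, and the trace $T$ of $\Hess_{g_q}\varphi(0)$ on the $(y_1,y_2)$-plane is at least $c$.

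We look for a complex formal series $\Phi=y_1+iy_2+O(|y|^2)$ with $\langle d\Phi,d\Phi\rangle=0$, for the complex bilinear extension of $g_q$. At order one, this equation says that $H=\Hess_{g_q}\Phi(0)$ has $\pa_{y_1}+i\pa_{y_2}$ in its kernel. So $H$ can be any complex quadratic form in $y_1+iy_2,y_3,\dots,y_n$. The real parts of these forms are all the real quadratic forms whose trace on the $(y_1,y_2)$-plane is zero. We can therefore choose
$$
\operatorname{Re}H=\Hess_{g_q}\varphi(0)-\frac T2\,\mathrm{Id}.
$$
At order $j\geq2$, the equation prescribes $(\pa_{y_1}+i\pa_{y_2})\Phi_{j+1}$, where $\Phi_{j+1}$ is the homogeneous part of degree $j+1$, in terms of the previous parts. The operator $\pa_{y_1}+i\pa_{y_2}$ maps homogeneous polynomials of degree $j+1$ onto those of degree $j$. We solve these equations with right inverses fixed once and for all.

For an amplitude $A$ we have
$$
e^{-\tau\Phi}P_q(e^{\tau\Phi}A)=\tau^2\langle d\Phi,d\Phi\rangle A+\tau\,\mathcal TA+P_qA,\qquad \mathcal TA=2\langle d\Phi,dA\rangle+(P_q\Phi)A .
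$$
The part of lowest degree of $\mathcal T$ is $2(\pa_{y_1}+i\pa_{y_2})$. In the same way we thus find a formal series $A=\sum_j\tau^{-j}A_j(y)$ with $\mathcal TA_0=0$, and with $\mathcal TA_j=-P_qA_{j-1}$ and $A_j(0)=0$ for $j\geq1$. The leading term of $A_0$ can be any of
$$
1,\quad y_1+iy_2,\quad y_3,\ \dots,\ y_n .
$$

Each Taylor coefficient is bounded independently of $q$. Borel summation, with the same cutoffs for all $q$, gives $C^\infty$-bounded families of functions $\Phi(y)$ and $A(y,1/\tau)$. Since $\operatorname{Re}\Phi$ and $\varphi$ have the same differential at $0$, their difference is $-T|y|^2/4+O(|y|^3)$. Hence $\operatorname{Re}\Phi\leq\varphi-c|y|^2$ on a ball of fixed radius, and we cut $A$ off inside this ball. By (A1),
$$
|e^{\Psi(q)+\tau\Phi}|\leq e^{\Psi\circ\kappa_q}\,e^{-c\tau|y|^2}.
$$
Each derivative of $e^{-\tau\Phi}P_q(e^{\tau\Phi}A)$ is $O(\tau^2(|y|+\tau^{-1})^j)$ for every $j$, and $(|y|+\tau^{-1})^je^{-c\tau|y|^2}=O(\tau^{-j/2})$. Going back to the fixed charts costs only powers of $s(q)$. By (A2) the function
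$$
b=(e^{\Psi(q)+\tau\Phi}A)\circ\kappa_q^{-1}
$$
is therefore $e^\Psi$-moderate, and $Pb$ is $e^\Psi$-negligible, uniformly in $q$.

We take the real parts of these $n$ functions, and also the imaginary part of the second one. Since $P$ is real, we get real functions $b_{q,0},\dots,b_{q,n}$ supported in the box and satisfying the same estimates. Moreover $b_{q,0}(q)=e^{\Psi(q)}$, and for $j\geq1$
$$
b_{q,j}(q)=0,\qquad d(b_{q,j}\circ\kappa_q)(0)=e^{\Psi(q)}\big(dy_j+O(1/\tau)\big).
$$
So the square matrix formed by the $n+1$ vectors $e^{-\Psi}(b_{q,j},db_{q,j})$ has an inverse of norm $O(s^{-C})$ at $q$. This remains true within distance $s(q)^{d}$ of $q$, if $d$ is a large constant.

\vskip 0.2cm
\noindent\textbf{Step 2. A random sum.} Call $m$-th shell the set $\{2^{-m-1}\leq s\leq2^{-m}\}$, for large $m$. We choose a set $\mathcal Q$ of points, at most $2^{Cm}$ of them in the $m$-th shell, such that every point of $\{s>0\}$ close to $\Gamma$ is within distance $s(q)^d$ of some $q\in\mathcal Q$. Let
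$$
v=\sum_{q\in\mathcal Q}\sum_{j=0}^n t_{q,j}\,b_{q,j},
$$
where the $t_{q,j}$ are independent and uniformly distributed in $[-1,1]$. Near each point there are $O(s^{-C})$ nonzero terms. Hence $v$ is $e^\Psi$-moderate and $Pv$ is $e^\Psi$-negligible, with bounds independent of the $t_{q,j}$.

Let $\Xi=e^{-\Psi}(v,dv)$, a function with values in $\R^{n+1}$. Fix a point of the $m$-th shell, and condition on all the coefficients but the $n+1$ attached to a neighboring $q\in\mathcal Q$. Step 1 shows that $|\Xi|\leq2\delta$ at this point with probability at most $2^{Cm}\delta^{n+1}$.

The local Lipschitz constant of $\Xi$ on the shell is at most $2^{Cm}$. For $\delta<1$ there is thus a fixed set of at most $2^{Cm}\delta^{-n}$ points such that, if $|\Xi|\leq\delta$ somewhere in the shell, then $|\Xi|\leq2\delta$ at one of them. This event has probability at most $2^{C_1m}\delta$, with $C_1$ independent of $m$ and $\delta$. We take $\delta=2^{-(C_1+1)m}$. By the Borel--Cantelli lemma there is a choice of the coefficients such that $|\Xi|\geq cs^C$ close to $\Gamma$. Since $|\nabla v|\geq cs|dv|$, we have
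\begin{equation}\label{lower}
v^2+|\nabla v|^2\geq cs^{C}e^{2\Psi}.
\end{equation}

\noindent\textbf{Step 3. An exact solution.} Set
$$
\gamma=-\frac{Pv}{2(v^2+|\nabla v|^2)},\qquad u=v+\gamma v^2 .
$$
By (\ref{lower}), $\gamma$ is $e^{-\Psi}$-negligible. Since $Pv+2\gamma|\nabla v|^2=-2\gamma v^2$, we get
$$
Pu=v\,\big(vP\gamma+4\langle\nabla\gamma,\nabla v\rangle+2\gamma Pv-2\gamma v\big).
$$
The factor in parentheses is $1$-negligible, and so is $\gamma v$. Let $V$ be this factor divided by $1+\gamma v$. Close to $\Gamma$ the function $V$ is well defined and $1$-negligible, and $Pu=Vu$. Finally $u=(1+\gamma v)v$ is $e^\Psi$-moderate, and $0$ is a regular value of $u$ by (\ref{lower}).
\fin

\subsection{Nonuniqueness}

\begin{lemma}\label{weight1}
Let $\Gamma$ be a compact set of transverse points, and let $\eps$ be a smooth function with $0<\eps<\theta$ on $\Gamma$. Then $\Psi=-s^{-\eps}$ is an admissible weight near $\Gamma$.
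\end{lemma}
\demo
We take $\psi_q=\Psi=-e^{-\ell}$, where $\ell=\eps\log s$. The derivatives of $\ell\circ\kappa_q$ of orders $1$, $2$, $3$ are bounded, and
$$
\nabla\Psi=\eps s^{-\eps-1}\big(\nabla s+O(s|\log s|)\big).
$$
So $\tau_q$ is comparable to $s^{-\eps}$ and (A2) holds. By (\ref{hessF}) we have $\Hess\eps=O(1/s)$. With (\ref{hesss}) this gives
$$
\Hess\Psi=e^{-\ell}(\Hess\ell-d\ell^2)=\eps s^{-\eps-2}\big(|w|^2B-(1+\eps)ds^2+o(1)\big).
$$
Consider the plane spanned by $\nabla\Psi$ and by an eigenvector of $B$ for the eigenvalue $1+\theta$. This eigenvector is orthogonal to $(w,0)$. The trace on this plane is $\eps s^{-\eps-2}(|w|^2(\theta-\eps)+o(1))$, which proves (A3).
\fin

We can now finish the proof of Theorem \ref{Th1}. The second item follows from Proposition \ref{construction} and Lemma \ref{weight1}, with $\Gamma=\{p\}$ and a constant exponent strictly between $\eps$ and $\theta(p)$. Unique continuation for $a(p)<2\sqrt2$ is contained in Lemma \ref{limit}.
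\fin

\noindent\textbf{Example 1}

In dimension $3$ the nilpotent approximation at a transverse point is, by \cite{BCGM15},
$$
\widehat X_1=\pa_x,\quad \widehat X_2=\pa_y+x\cos\sigma\,\pa_z,\quad \widehat X_3=x\sin\sigma\,\pa_z,\qquad 0<\sigma\leq\pi/2 .
$$
Here $a=\cot\sigma$, so the threshold is $\sin\sigma=1/3$. Let $U=p_y+x\cos\sigma\,p_z$ and $W=x\sin\sigma\,p_z$. The tangential symbol $Q=U^2+W^2$ satisfies
$$
x\pa_xQ+2Q=2(U^2+aUW+2W^2),
$$
and this form is positive definite in $(U,W)$ exactly when $a<2\sqrt2$.
\fin

\section{The non-nilpotent case}

This section proves Theorem \ref{Th2}. Let $p$ be a nondegenerate tangential point. Since $T_p\Z=\Delta_p$ and $N$ is invertible, $w_1,\dots,w_{n-1}$ are coordinates on $\Z$ near $p$.

\subsection{Even dimensions}

\begin{lemma}\label{even}
If $n$ is even, then $p$ is a limit of transverse points where $a=0$.
\end{lemma}
\demo
The matrix $J$ is skew-symmetric of odd size, and its kernel at $p$ is a line. Near $p$ its kernel is thus spanned by a smooth unit vector $e(q)$. By the implicit function theorem, the equation $w(q)=t\,e(q)$ has for small $t$ a solution $q_t\in\Z$ that tends to $p$. For $t\neq0$ we have $w\neq0$ and $Jw=0$ at $q_t$.
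\fin

By Lemma \ref{limit}, unique continuation holds at $p$.

\subsection{Odd dimensions}

Now $J(p)$ is invertible, so $a\geq c/|w|$ tends to infinity at $p$. One would like to use the weight $-1/s$. However, on the curve $\{w=0\}$, which leaves $\Z$ at $p$, this weight need not satisfy (A3). We replace it by the maximum of a circle of weights, chosen so that none of them realizes the maximum on its own exceptional curve.

\begin{lemma}\label{weight2}
If $n$ is odd, there is an admissible weight near $p$ which is equal to $-1/s$ where $|w|\geq2\sqrt s$.
\end{lemma}
\demo
We have $N-N^T=(Ys)(p)J(p)$, and $(Ys)(p)\neq0$ because $ds\neq0$. After renumbering, $\nu=(N_{21}-N_{12})/2$ is not zero. For $\zeta\in\R/2\pi\mathbb Z$ let $e(\zeta)=(\cos\zeta,\sin\zeta,0,\dots,0)\in\R^{n-1}$. The mean value of $e'\cdot Ne$ is $\nu$, so there is a periodic function $b$ with
$$
b'=e'\cdot Ne-\nu .
$$
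Let $\chi(z)$ be a smooth function on $\R^{n-1}$, equal to $1$ for $|z|\leq1$ and to $0$ for $|z|\geq2$. For a small $\delta>0$ set
$$
G_\zeta(z)=1+\chi(z)\big(\delta\,e(\zeta)\cdot z+\delta^2b(\zeta)\big),\qquad F_\zeta=s\,G_\zeta\Big(\frac w{\sqrt s}\Big),\qquad \Psi=-\frac1{\max_\zeta F_\zeta}.
$$
Each $F_\zeta$ is comparable to $s$, and the required bounds on $\Psi$ and $d\Psi$ hold. Given $q$, we choose a value of $\zeta$ that realizes the maximum at $q$. We write $F=F_\zeta$, $G=G_\zeta$, and take $\psi_q=-1/F$. Then (A1) holds.

\vskip 0.2cm
\noindent\textbf{The gradient.} Put $z=w/\sqrt s$, $\rho=\sqrt s+|w|$ and $v=(X_iF)_{i<n}$. We claim that $|v|$ is comparable to $\rho$ at $q$. With $G_z$ the Euclidean gradient of $G$, we have
$$
\frac v{\sqrt s}=\Big(G-\frac12z\cdot G_z\Big)z+(X_iX_js)_{i,j<n}\,G_z .
$$
The functions $G-1$, $G_z$ and $z\cdot G_z$ are $O(\delta)$. So $|v|\leq C\rho$, and there is a constant $C_2$, independent of $\delta$, such that $|v|\geq|w|/2$ when $|z|\geq C_2\delta$. When $|z|\leq C_2\delta<1$ we have, as $q\to p$,
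$$
\frac v{\sqrt s}=z+\delta Ne+O(\delta^3)+o(1).
$$
Since $\zeta$ realizes the maximum, $e'\cdot z+\delta b'=0$. Therefore $e'\cdot(z+\delta Ne)=\delta\nu$. If $\delta$ is small and $q$ is close to $p$, this gives $|v|\geq\delta|\nu|\sqrt s/2$. We fix such a $\delta$, and the claim is proved.

\vskip 0.2cm
\noindent\textbf{Property (A2).} Where $|z|\leq2$ we have $X_is=O(\sqrt s)$. There $X_iz=O(s^{-1/2})$, while $X_iX_jz$ and $Yz$ are $O(1/s)$. Elsewhere $F=s$. In both regions
\begin{equation}\label{XXF}
X_iX_jF=O(1)\quad(i,j\leq n),\qquad X_nF=sYF=O(s).
\end{equation}
Hence $\tau_q=s|\nabla F|/F^2$ is comparable to $\rho/s\geq s^{-1/2}$.

In the box at $q$, the derivatives of orders $1$, $2$, $3$ of $s\circ\kappa_q$ are $O(s|w|+s^2)=O(s\rho)$, and those of $w\circ\kappa_q$ are $O(s)$. Those of $z\circ\kappa_q$ are thus $O(\rho)$ where $|z|\leq2$. It follows that the derivatives of $F\circ\kappa_q$ are $O(s\rho)$ and that those of $\psi_q\circ\kappa_q$ are $O(\rho/s)$. This is (A2).

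\vskip 0.2cm
\noindent\textbf{Property (A3).} The unit vector $\eta=J^Tv/|J^Tv|$ is orthogonal to $v$. In the frame $X_1,\dots,X_n$, the unit vector $(-\eta,1)/\sqrt2$ has a scalar product $O(\sqrt s)$ with $\nabla F/|\nabla F|$. Let $\xi$ be its normalized projection on the orthogonal complement of $\nabla F$. As $q\to p$ we have $w\to0$ and $|v|/s\to\infty$. So (\ref{K}), (\ref{hessF}) and (\ref{XXF}) give
$$
\Hess F(\xi,\xi)=\frac{|J^Tv|+o(|v|)}{2s}\geq\frac{c\rho}s .
$$
In the direction of $\nabla F$ the singular term of (\ref{hessF}) vanishes, because $K$ is skew-symmetric, and $\Hess F$ is $O(1)$. Finally
$$
\Hess\psi_q=F^{-2}\Big(\Hess F-\frac2F\,dF^2\Big),\qquad \frac{|\nabla F|^2}F=O\Big(\frac{\rho^2}s\Big)=o\Big(\frac\rho s\Big).
$$
The trace of $\Hess\psi_q$ on the plane spanned by $\nabla F$ and $\xi$ is thus at least $c\rho/s^3$. This is (A3).
\fin

Proposition \ref{construction}, with $\Gamma=\{p\}$, shows that unique continuation fails at $p$. Theorem \ref{Th2} is proved.

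\section{Genericity}\label{gen}

\subsection{Generic structures}

\begin{lemma}
Conditions (G1) to (G4) hold for a residual set of morphisms in the Whitney $C^\infty$ topology.
\end{lemma}
\demo
For (G1) and (G2) see \cite{JM22}. We only use (G2) when $n=4$ and at the points of $\Z_2$, where it amounts to avoiding a semialgebraic set of $1$-jets of codimension greater than $4$.

Consider the $1$-jets of frames whose value has corank one. They form a hypersurface. When the value is fixed, with $X_n=0$, the matrix $K$ depends linearly on the first derivatives. Since $X_1,\dots,X_{n-1}$ are independent, every skew-symmetric matrix is obtained. So the following subsets of the hypersurface are submanifolds of the space of $1$-jets:
\begin{itemize}
\item the set $\{w=0\}$, of codimension $n$;
\item its subsets where $J$ has a given nonmaximal rank, of codimension greater than $n$;
\item the set $\{w\neq0,\ |Jw|^2=8|w|^4\}$, empty or of codimension $2$.
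\end{itemize}
Together with (G1), transversality to these submanifolds gives (G3) and (G4). It holds on a residual set by Thom's theorem \cite{GG73}.
\fin

From now on the ARS is generic. Near a point of $\Z_r$, take the Schur complement of an invertible block of size $n-r$ in the matrix $(X_1,\dots,X_n)$. By (G1) it is a submersion to the space of $r\times r$ matrices, and it has the same corank as the frame.

\begin{lemma}\label{connected}
The set $\Op$ is closed. If $n\geq3$, the transverse points of each connected component of $\Z$ form a connected set.
\end{lemma}
\demo
Near a point of $\Z_r$ the set $\Z$ is the product of a ball and of the cone of singular $r\times r$ matrices. So $\Z$ is locally connected, and any union of its components is closed.

The matrices of rank $r-1$ are dense in this cone. They form a single orbit of $GL_r^+\times GL_r^+$, hence a connected cone. Every point of $\Z$ thus has arbitrarily small neighborhoods in $\Z$ in which $\Z_1$ is dense and connected. It follows that each component of $\Z$ meets $\Z_1$ in a connected manifold. Its dimension is at least $2$, so it stays connected when the isolated tangential points are removed.
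\fin

\begin{lemma}\label{four}
If $n=4$, every point $p\in\Z_2$ is a limit of transverse points whose twist tends to $0$.
\end{lemma}
\demo
We choose the frame so that $X_3(p)=X_4(p)=0$. Then $[X_3,X_4](p)=0$. Let $\lambda\neq0$ be a covector at $p$ that annihilates $X_1$, $X_2$ and $[X_1,X_2]$. The matrix $K=(\lambda([X_i,X_j]))$ has the block form
$$
K=\begin{pmatrix}0&R\\-R^T&0\end{pmatrix},
$$
and $R\neq0$ by (G2). Let $k=(0,k')$, where $k'$ is a unit eigenvector of $R^TR$ for a positive eigenvalue. Then $Kk\neq0$ and $K^2k=-|Kk|^2k$.

There is a $2\times2$ matrix $S$ of rank one whose kernel is spanned by $k'$ and whose image is annihilated by $\lambda$. For small $t\neq0$, let $q_t$ be the point near $p$ where the Schur complement is $tS$. It lies in $\Z_1$. As $t\to0$, the kernel of the frame at $q_t$ tends to $\R k$ and the annihilator of $\Delta_{q_t}$ tends to $\R\lambda$. By (\ref{K}), $q_t$ is transverse and $a(q_t)\to0$.
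\fin

\subsection{The supports of the solutions}

\noindent\textit{Proof of Theorem \ref{Th3}.}
\begin{enumerate}
\item If $a(p)=2\sqrt2$, then by (G4) $p$ is a limit of points where $a<2\sqrt2$, and Lemma \ref{limit} applies. The other cases are in Theorem \ref{Th1}.

\item Let $u$ be a solution. On each component of $M\setminus\Z$ it is either zero or of full support. At a transverse point, count the local sides of $\Z$ on which $u$ vanishes. This number is locally constant. By Theorem \ref{Th1} it is not $1$ where $a<2\sqrt2$. Hence it is not $1$ at any transverse point outside $\Op$. This follows from Lemma \ref{connected} if $n\geq3$, and from $a=0$ if $n=2$.

Let $D$ be a component of $M\setminus\Op$. Remove from $D$ the tangential points and the $\Z_r$ with $r\geq2$. They form a closed finite union of submanifolds of codimension at least $2$, so the remaining set $D'$ is connected and dense in $D$. By what precedes, the set of points of $D'$ near which $u$ vanishes is open and closed in $D'$. So either $u=0$ on $D$, or $D$ is contained in the support of $u$. As $\Op$ has no interior point, the statement follows.

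\item Let $F$ be the closure of a union of components of $M\setminus\Op$. If $F$ is empty or equal to $M$, we take $V=0$ and $u$ constant. Otherwise let $\Omega$ be the interior of $F$ and $\Gamma$ its boundary. Then $\Gamma$ is a union of opaque components. It is a compact hypersurface with $\Omega$ on exactly one side. We choose a defining function $s$ of $\Gamma$ that is positive on this side.

\textbf{The weight.} By (G4), $\theta>0$ at all the transverse points of $\Gamma$. If $n$ is even, $\Gamma$ has no tangential point, by Lemma \ref{even}. If $n$ is odd it has finitely many, and $\theta$ tends to infinity at each of them. So there is a smooth positive function $\eps$, equal to $1$ near the tangential points, with $\eps<\theta$ at the transverse points of $\Gamma$.

We use the weight of Lemma \ref{weight2} in small neighborhoods of the tangential points, and $-s^{-\eps}$ elsewhere. Close to a transverse point of these neighborhoods we have $|w|\geq2\sqrt s$, and both weights are $-1/s$. By Lemmas \ref{weight1} and \ref{weight2} we obtain an admissible weight near $\Gamma$. Proposition \ref{construction} gives functions $u_0$ and $V_0$ on a collar $\{|s|<3s_0\}$, which we take so thin that it meets $\Z$ only along $\Gamma$.

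\textbf{The extension.} Let $\chi(s)\in[0,1]$ be smooth, equal to $1$ for $s\leq s_0$ and to $0$ for $s\geq2s_0$. By Sard's theorem the function $-\chi u_0/(1-\chi)$ on $\{0<\chi<1\}$ has a regular value $t\neq0$. Define $u_1=\chi u_0+(1-\chi)t$ on the collar, $u_1=t$ on the rest of $\Omega$, and $u_1=0$ outside $\Omega$. Since $d\chi=0$ where $\chi=1$, the number $0$ is a regular value of $u_1$ in $\Omega$. The zero set $\Sigma$ of $u_1$ in $\Omega$ does not meet $\Z$, and $Pu_1=0$ on $\Sigma\cap\{s<s_0\}$.

We can thus choose $\gamma\in C_c^\infty(\Omega)$ equal to $-Pu_1/(2|\nabla u_1|^2)$ on $\Sigma$. Let $\eta\in C_c^\infty(\R)$ be equal to $1$ near $0$, and set
$$
u=u_1\big(1+\gamma u_1\,\eta(u_1/\delta)\big).
$$
For small $\delta$ the second factor is positive, so $u$ is a defining function of $\Sigma$ in $\Omega$. On $\Sigma$ we have $Pu=Pu_1+2\gamma|\nabla u_1|^2=0$. Hence $V=Pu/u$ is smooth in $\Omega$. It coincides with $V_0$ near $\Gamma$, so it extends smoothly by zero. The support of $u$ is $F$.

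\item If $n\leq3$ then $\Z=\Z_1$. If $n=4$ then $\Z=\Z_1\cup\Z_2$, and by Lemma \ref{four} a component that meets $\Z_2$ is not opaque.
\end{enumerate}
\fin

\noindent\textit{Proof of Corollary \ref{Cor}.}
The set $\Op$ does not depend on the volume. Theorem \ref{Th3} shows that (i) and (ii) are equivalent and that (i) implies (iii).

Assume that (ii) fails for some $V$ and $u$. The operator $-P+V$ is self-adjoint in $L^2(\mu)$, with compact resolvent by subellipticity. Its lowest eigenvalue $E$ has a smooth nonnegative eigenfunction $f$, which is positive by the maximum principle of \cite{Bon69}. The sub-Laplacian of the smooth volume $f^2\mu$ maps $u/f$ to
$$
f^{-2}(fPu-uPf)=E\,u/f .
$$
So $u/f$ is an eigenfunction that vanishes on a nonempty open set, and (iii) fails.

By duality, approximate controllability from an open set $U$ in time $T$ means that $e^{tP}v$ cannot vanish on $(0,T)\times U$ unless $v=0$. By analyticity in time and uniqueness of the coefficients of a Dirichlet series, $e^{tP}v$ vanishes there if and only if all the projections of $v$ on the eigenspaces vanish on $U$. Hence (iii) and (iv) are equivalent.
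\fin

\noindent\textbf{Example 2}

On the torus $(\R/2\pi\mathbb Z)^3$ let
$$
X_1=\pa_x,\qquad X_2=\pa_y+a\sin x\,\pa_z,\qquad X_3=\sin x\,\pa_z,
$$
where $a\geq0$ is a constant different from $2\sqrt2$. This ARS is generic. Its singular locus consists of the tori $\{x=0\}$ and $\{x=\pi\}$, on which the twist is $a$. If $a<2\sqrt2$, the four properties of Corollary \ref{Cor} hold. If $a>2\sqrt2$ they fail, and for a suitable smooth volume some eigenfunction has support $\{0\leq x\leq\pi\}$.

The twist depends continuously on the $1$-jet of the frame, and it is unchanged by a product with a flat torus. So in every dimension $n\geq3$, the properties of Corollary \ref{Cor} hold on a nonempty open set of structures and fail on another one.
\fin

\noindent\textbf{Remark}. \textit{Two cases are not settled here. For $n\geq5$, we do not know whether an opaque component that contains points of corank at least two can bound the support of a solution. For nongeneric structures, we do not decide unique continuation at a transverse point where the twist has a local minimum equal to $2\sqrt2$.}

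\end{document}
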